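\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Correlated Equilibria of Bounded-depth Extensive-form Games\\ in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncoupled learning of \emph{normal-form} correlated equilibria in general-sum extensive-form games. The best known dynamics need $N^{O(1/\varepsilon)}$ rounds to reach accuracy $\varepsilon$ in a game of size $N$. Polylogarithmically many rounds were known to suffice in one-stage (Bayesian) games and, under a complexity assumption, not to suffice in deep games. We show that they suffice for \emph{every} fixed number of stages and every fixed accuracy. The number of rounds does not depend on the number of chance outcomes or information sets. For fixed depth, this also gives an approximation scheme that runs in time $N\,\mathrm{polylog}\,N$ for every fixed $\varepsilon$. The method lets an information set switch to a faster learner when it is reached unusually often. It then hides the true round among randomly sampled \emph{decoy} blocks of rounds, so that a deviating player cannot exploit the switch.
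\end{abstract}

\section{Introduction}
Self-play by no-regret learners is the standard way to solve large games of imperfect information. The equilibrium it reaches depends on the deviations that the learners guard against. The most demanding of the usual targets is Aumann's correlated equilibrium~\cite{aumann}, in which a player is shown a complete strategy and may replace it by any function of it. In extensive-form games this notion was long suspected to be intractable~\cite{vsf}. Dagan et al.~\cite{ddfg} and Peng and Rubinstein~\cite{pr1} showed that it can be learned in $(|\mathcal I|\log A/\varepsilon)^{O(1/\varepsilon)}$ rounds, where $|\mathcal I|$ is the number of information sets and $A$ bounds the number of actions at each.

Peng and Rubinstein~\cite{pr2} then asked whether the dependence on $|\mathcal I|$ can be removed, and answered the question at two extremes. It can be removed in games with one stage. Under a complexity assumption, it cannot be made polylogarithmic when the number of stages grows with the game. To our knowledge the cases in between were open, starting with two stages. We settle the question for every fixed number of stages.

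A \textbf{$D$-stage game} is a finite $n$-player extensive-form game with perfect recall that proceeds as follows. In each stage $h=1,\dots,D$, chance moves first, with positive probabilities that may depend on the whole history. Each player is then at one of her stage-$h$ information sets $I$, and the players simultaneously choose actions $a\in A_I$. A player who is idle has $|A_I|=1$. After stage $D$, player $i$ receives a payoff $u_i\in[0,1]$. We write $N$ for the size of the explicit game tree, including its labels and payoffs. Apart from $D$, our round bound depends on the game only through
\begin{equation}
H=2+\max_{\text{plays}}\ \sum_{I\text{ on the play}}\log_2|A_I|\ \le\ 2+\min\{nD\log_2A,\ D\log_2N\}. \label{eq:H}
\end{equation}
A pure strategy $s_i$ specifies an action at every information set of player $i$. A distribution $\nu$ on pure strategy profiles is an \textbf{$\varepsilon$-normal-form correlated equilibrium} ($\varepsilon$-NFCE) if
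\begin{equation}
\Ex_{s\sim\nu}\big[u_i(\phi(s_i),s_{-i})-u_i(s)\big]\le\varepsilon
\end{equation}
for every player $i$ and every map $\phi$ from her pure strategies to her pure strategies.

\paragraph{Example 1} Bayesian games are the case $D=1$. The probability of reaching an information set is the prior probability of a type, so it does not change during learning. The algorithm of~\cite{pr2} relies on this fact.

\paragraph{Example 2} Signaling games, multi-round auctions and partially observable stochastic games of horizon $D$ are staged games. More generally, any timeable game~\cite{jsc} with $D$ time steps becomes a $D$-stage game after idle moves are added. In these games the opponents decide which information sets a player reaches, and they may lead her to new ones throughout the learning process.

\medskip
We give uncoupled dynamics, called Decoy-CFR, that find an $\varepsilon$-NFCE of any $D$-stage game in
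\[
H^{(D/\varepsilon)^{O(1/\varepsilon)}}\quad\text{rounds}\qquad(\varepsilon\le 1/2).
\]
For fixed $D$ and $\varepsilon$ this is polylogarithmic in $N$, an exponential improvement over~\cite{ddfg,pr1}. The total running time is then nearly linear in $N$, whereas the degree of the previous polynomial grows with $1/\varepsilon$. The price is a doubly exponential dependence on $1/\varepsilon$.

Earlier dynamics with polynomial dependence on $1/\varepsilon$ reach weaker equilibria. These include extensive-form correlated equilibria~\cite{vsf,fcmg}, linear correlated equilibria~\cite{fp} and coarse correlated equilibria~\cite{fkf,lfo}. Their round bounds are polynomial in the number of information sets in the worst case. Against an adversary such a dependence is unavoidable even for external regret~\cite{fkf}, and swap regret requires exponentially many rounds in a power of $1/\varepsilon$~\cite{dfgsz,adfgsz}. Our result must therefore use self-play. The hardness results for self-play~\cite{aksz,pr2} use games of growing depth, and we return to them in Section~\ref{sec:depth}.

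\section{Multi-scale Framework for Swap Regret}
We use the sequence form~\cite{vs}. The \emph{plan} $z$ of a strategy gives, for each pair $(I,a)$, the probability that the strategy selects $a$ at $I$ and all the player's own actions leading to $I$. Plans form a convex set. The probability of a play is its chance probability times one plan entry for each player, so $u_i$ is multilinear in the plans.

Fix a player $i$ and plans $x_{-i}$ of the others. The \emph{reach} $r(I)$ is the probability of arriving at $I$ when player $i$ takes her own actions leading there. If $I$ has stage $h$, then $r(I)$ depends only on plan entries of stages below $h$. Each play visits one information set of player $i$ per stage, so
\begin{equation}
\sum_{I,a}z(I,a)\,r(I)=D\qquad\text{for every plan }z. \label{eq:mass}
\end{equation}
The \emph{counterfactual values} of a behavior strategy $\pi$ are defined backwards. At stage $D$, $q(I,a)$ is the coefficient of $z(I,a)$ in $u_i(z,x_{-i})$. At earlier stages, $q(I,a)=\sum_{I'}\langle\pi(I'),q(I')\rangle$, where $I'$ ranges over the information sets that immediately follow $(I,a)$. Then $0\le q(I,a)\le r(I)$. Telescoping over the stages gives the identity behind counterfactual regret minimization (CFR)~\cite{cfr}:
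\begin{equation}
u_i(z,x_{-i})-u_i(\pi,x_{-i})=\sum_{I,a}z(I,a)\big(q(I,a)-\langle\pi(I),q(I)\rangle\big). \label{eq:cfr}
\end{equation}
In each round of learning, every player chooses a plan. She then observes her reaches and the coefficients of her own payoff, as in CFR. She never sees the payoffs of the others.

The reduction of~\cite{ddfg,pr1} mixes $m$ learners that run on finer and finer time scales. A recommendation from learner $j$ reveals at most the current block of rounds at scale $j$. Let $V_j$ be the best average payoff attainable with that information. Learner $j+1$ restarts in each such block, so it earns almost $V_j$. The gains from deviating therefore telescope to about $1/m$.

Two obstacles arise when $D\ge2$. First, the fast learners of an opponent may lead a slow learner to new information sets at each of its steps, which is where the factor $|\mathcal I|$ comes from. Second, one cannot simply make the later stages learn faster. A player sees her whole recommended strategy in advance, so its fast parts would tell her the current round before her first move.

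\section{Our Method: Decoy-CFR for Staged Games}
Our method allows each information set to use a faster learner, but only during a small fraction of the rounds. Because these exceptions are rare, the exceptions of many randomly chosen rounds can be written into one strategy with few conflicts. That strategy behaves correctly in the true round, yet it does not identify that round.

\paragraph{Blocks and components} Let $\varepsilon\in(0,1)$. Put $m=\lceil8/\varepsilon\rceil$, $c=mD$ and $g=D(c+1)$, and let $W$ be the least power of two with $W\ge Hc^5$. Starting from $K_m=W$, define for $j=m,\dots,1$
\begin{equation}
G_j=K_j^{2D+4},\quad J_j=G_jW^3,\quad \Theta_j=J_j^{\,g},\quad M_j=\Theta_j^2W^5,\quad K_{j-1}=M_j^{2c+2}. \label{eq:par}
\end{equation}
Let $d_j=\log_2M_j$, $E=c\sum_{j=1}^md_j$ and $T=2^{DE}$. A \emph{block of level $\ell$} is one of the $2^\ell$ equal intervals that partition $\{1,\dots,T\}$. For blocks $B\subseteq X$, we write $X_{<B}$ for the set of rounds in $X$ that precede $B$.

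Each player runs one \emph{component} for every word $\omega=(o_1,\dots,o_j)\in\{1,\dots,c\}^j$ with $1\le j\le m$. Its weight and its levels are
\[
w_\omega=\frac1{mc^j},\qquad \lambda_k(\omega)=(k-1)E+\sum_{l=1}^jo_ld_l,\quad k=1,\dots,D.
\]
The weights sum to one. Blocks of level $\lambda_k(\omega)$ are the \emph{tier-$k$ blocks} of $\omega$. For a round $t$, let $B_k$ be the tier-$k$ block containing $t$, and let $P_k$ be the block of level $\lambda_k(\omega)-d_j$ containing $t$. We call $P_k$ a tier-$k$ \emph{epoch}. It consists of $M_j$ tier-$k$ blocks, and
\[
P_1\supset B_1\supset P_2\supset B_2\supset\dots\supset P_D\supset B_D.
\]

\paragraph{Local update} Fix a component $\omega$ of length $j$ and an information set $I$ of stage $h$. Let $r_t$ and $q_t$ be the reach and the counterfactual values at $I$ in round $t$. The values are computed with the component's own behavior strategy $\pi^\omega_t$. For a set of rounds $X$, write $r(X)=\sum_{t\in X}r_t$ and $\bar r(X)=r(X)/|X|$.

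The set $I$ uses only the tiers $1,\dots,h$. Every tier-$1$ block is \emph{active} for $I$. For $2\le k\le h$, consider a tier-$k$ block $B$ that lies in the tier-$k$ epoch $P$ and the tier-$(k-1)$ block $C$. It is active for $I$ if
\begin{equation}
\frac{r(P_{<B})}{|P|}>G_j\,\frac{r(C_{<B})}{|C|}. \label{eq:active}
\end{equation}
Round $t$ is \emph{served} by the largest tier $k\le h$ for which $B_k$ is active. For a tier-$k$ block $B$ in the tier-$k$ epoch $P$, define the cap
\begin{equation}
\theta_B=\Theta_jW\,\frac{r(P_{<B})}{|P|}. \label{eq:cap}
\end{equation}
A round $t\in B$ is \emph{counted} at tier $k$ if tier $k$ serves it and $r_t\le\theta_B$. Within each epoch we run exponential weights on the counted rounds, with a stepsize adapted to the reach seen so far:
\begin{equation}
p_B(a)\propto\exp\Big(\eta_B\sum_{\substack{t\in P_{<B}\\ \text{counted at tier }k}}q_t(a)\Big),\qquad \eta_B=\frac{\sqrt{H/M_j}}{\theta_B|B|}. \label{eq:hedge}
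\end{equation}
For the first block of an epoch, $p_B$ is uniform. Finally, put
\begin{equation}
\pi_B=(1-1/c)\,p_B+(1/c)\,\mathrm{Unif}(A_I),\qquad \pi_t^\omega(I)=\pi_{B_k}\ \text{ if tier $k$ serves $t$}. \label{eq:play}
\end{equation}
Everything attached to a block $B$ depends only on the rounds before $B$.

\paragraph{Decoys} After round $T$, each player turns her own record into mixed strategies. Fix $\omega$ of length $j$. The \emph{children} of a tier-$k$ block are the tier-$(k+1)$ blocks inside it. For a block $B$ of some tier and a round $t\in B$, we define two random ordered trees whose nodes are labeled by blocks. If $B$ has tier $D$, both are the single node $B$. Otherwise both have root $B$ and $K_j$ subtrees:
\begin{itemize}
\item In $\mathcal T(B)$ the subtrees are independent. Each is a copy of $\mathcal T(B')$ for its own uniformly random child $B'$ of $B$.
\item In $\mathcal T(B,t)$ a uniformly random position holds $\mathcal T(B',t)$, where $B'$ is the child containing $t$. The other positions are filled independently as in $\mathcal T(B)$.
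\end{itemize}
The \emph{signal} of round $t$ is $S_\omega(t)=\mathcal T(B_1,t)$. It contains the planted path $B_1,\dots,B_D$, which is not marked. All other nodes are \emph{decoys}.

A signal $S$ is decoded into a behavior strategy $\pi^\omega[S]$ as follows. At an information set $I$ of stage $h$, consider the nodes of tier at most $h$ that are active for $I$. Take a deepest such node $B$, the leftmost in case of ties, and play the distribution $\pi_B$ of $I$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Decoy-CFR for player $i$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $D$, $H$, $\varepsilon$ and the player's own information sets.
\FOR{$t=1,\dots,T$}
\STATE For every $\omega$ and $I$, compute $\pi^\omega_t(I)$ from (\ref{eq:active})--(\ref{eq:play}).
\STATE Play $x_{i,t}=\sum_\omega w_\omega\cdot(\text{plan of }\pi_t^\omega)$.
\STATE Observe the reaches and payoff coefficients, and compute the counterfactual values of every component.
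\ENDFOR
\STATE {\bfseries Output:} mixed strategies $\nu_{i,1},\dots,\nu_{i,T}$. To sample from $\nu_{i,t}$, draw $\omega\sim w$, draw $S=S_\omega(t)$, and draw an action independently at each $I$ from $\pi^\omega[S](I)$.
\end{algorithmic}
\end{algorithm}

Three features of the method should be noted.

\emph{1. }The $T$ rounds of learning are deterministic. The players share a clock and the numbers $D,H,\varepsilon$, and each draws her decoys privately.

\emph{2. }The mixed strategy $\nu_{i,t}$ depends on rounds after $t$. It can be played once learning has finished (Section~\ref{sec:swap}).

\emph{3. }The telescoping over time scales is from~\cite{ddfg,pr1}, and the local decomposition is from~\cite{cfr}. Separation of time scales~\cite{borkar} and regret on selected rounds~\cite{bm} are classical. Hiding a question among random ones is familiar from two-prover games~\cite{fk}, and our information bound is the conditioning argument from parallel repetition~\cite{raz,holenstein}. The new elements are the activation rule, the decoding of one strategy from many sampled blocks, and the proof that the two work together.

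\subsection*{Convergence Analysis}
\begin{theorem}\label{th}
Let $\varepsilon\in(0,1)$ and $m=\lceil8/\varepsilon\rceil$. Suppose that all players of a $D$-stage game run Algorithm~\ref{alg}. Then the number of rounds satisfies
\[
T\le H^{(mD)^{6m}},
\]
and $\nu=\frac1T\sum_{t=1}^T\nu_{1,t}\otimes\dots\otimes\nu_{n,t}$ is an $\varepsilon$-NFCE.
\end{theorem}
The Appendix contains the full proof.

\emph{Remark.} The parameters in (\ref{eq:par}) meet two opposing needs. Since $K_j$ is small compared with $G_j$, decoys rarely change the action taken at a given information set. Since $K_{j-1}$ is large compared with $M_j^c$, a deviation based on the signal of a word of length $j-1$ is almost constant on each epoch of its $c$ extensions. It can still vary on a sparse set of rounds of large reach, and rule (\ref{eq:active}) hands those rounds to a faster tier. This can fail if the last sharp rise in average reach, as one passes to smaller blocks, occurs exactly at a level of the component. For a given round and information set, that happens for at most one of the $c$ extensions.

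\section{Applications}
We derive two consequences of Theorem~\ref{th} and then discuss the role of depth. Every deviation allowed in an extensive-form or linear correlated equilibrium is a (randomized) map on pure strategies. Both consequences therefore apply to those equilibria as well.

\subsection{A Nearly Linear-time Approximation Scheme}
We count arithmetic operations, comparisons, elementary functions and random draws at unit cost.
\begin{corollary}
A description of an $\varepsilon$-NFCE of a $D$-stage game can be computed deterministically in time $N\,T^{O(1)}$, and a profile can be sampled from it within the same bound. For fixed $D$ and $\varepsilon$ this is $N\,\mathrm{polylog}\,N$, for any number of players.
\end{corollary}
\begin{proof}
A round needs $O(N)$ operations for the feedback and $O(DN)$ for each word $\omega$. There are at most $2c^m\le T$ words, and $D\le T$. A signal has at most $K_1^D\le T$ nodes, so decoding costs $O(NT)$. Now use (\ref{eq:H}).
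\end{proof}
In particular, the running time is at most $f(D,\varepsilon)N^{1.01}$ for some function $f$. The previous bound was $N^{O(1/\varepsilon)}$ for fixed $\varepsilon$~\cite{ddfg,pr1}.

\subsection{Swap Regret in Self-play}\label{sec:swap}
The average swap regret of a player is her largest expected gain per round from applying a single map $\phi$ to the pure strategies that she draws.
\begin{corollary}
Suppose that the players run Algorithm~\ref{alg} and then play $\nu_{i,1},\dots,\nu_{i,T}$ cyclically. After any number $T'\ge2T/\varepsilon$ of rounds, every player has average swap regret at most $2\varepsilon$.
\end{corollary}
\begin{proof}
Each complete cycle contributes at most $\varepsilon T$. The learning phase and the last incomplete cycle contribute at most $2T$ together.
\end{proof}
For a partially observable stochastic game with fixed horizon and accuracy, this takes $\mathrm{poly}(n\log A)$ rounds, whatever the numbers of states and observations.

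\subsection{The Role of Depth}\label{sec:depth}
Peng and Rubinstein~\cite[Theorem 3.1]{pr2} prove the following for an absolute constant $\varepsilon>0$. Unless PPAD has quasipolynomial-time algorithms, no polynomial-time algorithm finds an $\varepsilon$-coarse correlated equilibrium of a three-player extensive-form game that is a mixture of $2^{\log^{1-o(1)}|\mathcal I|}$ product distributions. Their instances repeat a constant-stage gadget $O(\log N)$ times, so $D$ and $H$ are polylogarithmic in $N$. Under that assumption, polynomial-time dynamics cannot achieve a bound in Theorem~\ref{th} that is polynomial in both $D$ and $H$. For fixed $\varepsilon$ our bound is $H^{\mathrm{poly}(D)}$.

\section{Conclusion and Future Work}
For any fixed accuracy and number of stages, a normal-form correlated equilibrium can be learned in polylogarithmically many rounds and computed in nearly linear time. The separation in~\cite{pr2} between Bayesian and extensive-form games therefore needs unbounded depth, at least among timeable games. Our constants are far too large for practical use. We do not know whether the exponent of $H$ can be made polynomial in $D/\varepsilon$, or whether the theorem extends to games of bounded depth that are not timeable.

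\section*{Appendix: Proof of Theorem 1}
We first show that decoding barely changes payoffs. We then show that the extensions of a component earn almost as much as any deviation based on its signal. Finally we telescope. Note that $m\ge9$, $c\ge9D$, and $K_j\ge W$ for all $j$.

\subsection*{Decoding preserves payoffs}
\begin{lemma}\label{l:reach}
If $I$ has stage $h$, then $r_t(I)$ is positive and is constant on each block of level $(h-1)E$. Moreover, $\max_tr_t(I)\le2^{W/2}\min_tr_t(I)$.
\end{lemma}
\begin{proof}
At stage $h'$, the strategy $\pi^\omega_t$ is constant on blocks of level $\lambda_{h'}(\omega)\le h'E$. Hence all plan entries of stages below $h$ are constant on blocks of level $(h-1)E$, and so is $r_t(I)$.

By (\ref{eq:play}), each action at an information set $I'$ has probability at least $|A_{I'}|^{-\log_2(2c)}$. The product of the other players' plan entries at a node of $I$ therefore lies between $2^{-H\log_2(2c)}$ and $1$. Finally, $H\log_2(2c)\le W/2$.
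\end{proof}

\begin{lemma}\label{l:rare}
Fix a component of length $j$, an information set $I$ of stage $h$, and a tier-$(k-1)$ block $C$, where $2\le k\le h$. At most a fraction $1/(WK_j^D)$ of the children of $C$ are active for $I$.
\end{lemma}
\begin{proof}
Call a tier-$k$ epoch $P\subset C$ \emph{marked} if it contains an active tier-$k$ block, and let $f$ be the number of marked epochs. Put $\xi=G_j|P|/|C|$. Then $\xi\le1$, because $|C|/|P|=2^{E-d_j}\ge M_j$.

By (\ref{eq:active}), a marked epoch satisfies $r(P)>\xi\,r(C_{<P})$. It therefore multiplies the reach accumulated in $C$ by at least $1+\xi\ge2^\xi$. After $\lceil1/\xi\rceil$ marked epochs the accumulated reach is at least $|C|\min_tr_t/G_j$, and it never exceeds $|C|\max_tr_t$. By Lemma~\ref{l:reach},
\[
f\le\lceil1/\xi\rceil+(\log_2G_j+W/2)/\xi .
\]
The fraction of marked epochs, which bounds the fraction of active children, is thus
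\[
\frac{f\xi}{G_j}\le\frac{2+\log_2G_j+W/2}{G_j}\le\frac W{\sqrt{G_j}}\le\frac1{WK_j^D}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:decode}
Let $\tilde x_{i,t}$ be the plan of $\nu_{i,t}$. For all $i$ and $t$ and every plan $z$ of player $i$,
\[
|u_i(\tilde x_t)-u_i(x_t)|\le1/m,\qquad |u_i(z,\tilde x_{-i,t})-u_i(z,x_{-i,t})|\le1/m .
\]
\end{lemma}
\begin{proof}
Fix a player, a component $\omega$ of length $j$, and an information set $I$. Given the label of its parent, the label of a decoy is a uniformly random child. There are at most $K_j^D$ decoys. By Lemma~\ref{l:rare}, with probability at least $1-1/W$ none of them is active for $I$. In that case $\pi^\omega[S_\omega(t)](I)=\pi_t^\omega(I)$.

Now fix a play on which player $l$ meets $n_l$ information sets with at least two actions. Then $\sum_ln_l\le H$. By a union bound, the entry of $\tilde x_{l,t}$ for this play is at least $1-n_l/W$ times the entry of $x_{l,t}$. So if we replace $x_{l,t}$ by $\tilde x_{l,t}$ for any set of players, every play keeps at least a fraction $1-H/W$ of its probability. The two distributions on plays are therefore within $H/W\le1/m$ in total variation.
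\end{proof}

\subsection*{A signal says little about the round}
\begin{lemma}\label{l:flat}
Let $\omega$ be a component with branching number $K=K_{|\omega|}$. Let $\psi$ map its signals to $[\alpha,1]$, where $\alpha>0$. Put $\mu_t=\Ex\,\psi(S_\omega(t))$, and let $\mu_B$ be the average of $\mu_t$ over $t\in B$. For every block $B$ of any tier of $\omega$,
\[
\sum_{t\in B}|\mu_t-\mu_B|\le D\sqrt{2\ln(1/\alpha)/K}\ |B|\,\mu_B .
\]
\end{lemma}
\begin{proof}
By induction from tier $D$, if $t$ is uniform in $B$ then $\mathcal T(B,t)$ has the law of $\mathcal T(B)$. For $t\in B$, the signal is obtained by inserting $\mathcal T(B,t)$ at a designated place in a random surrounding tree. The surrounding tree and the place are independent of $\mathcal T(B,t)$, and their law depends only on $B$. Averaging over them gives a function $\psi_B$ with values in $[\alpha,1]$ such that $\mu_t=\Ex\,\psi_B(\mathcal T(B,t))$ for $t\in B$.

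Suppose that $B$ has tier less than $D$, and let $Y_1,\dots,Y_K$ be the labels directly below the root of $\mathcal T(B)$. They are independent and have the uniform law $U$ on the children of $B$. For every child $B'$,
\[
\mu_B=\Ex\,\psi_B(\mathcal T(B)),\qquad \mu_{B'}=\frac1K\sum_{l=1}^K\Ex\big[\psi_B(\mathcal T(B))\mid Y_l=B'\big].
\]
Let $Q$ be the law with density $\Ex[\psi_B(\mathcal T(B))\mid Y_1,\dots,Y_K]/\mu_B\le1/\alpha$ relative to $U^K$. Let $Q_l$ be its marginals and $\bar Q$ their average, so that $\bar Q(B')=U(B')\mu_{B'}/\mu_B$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
\[
\KL(\bar Q\,\|\,U)\le\frac1K\sum_l\KL(Q_l\,\|\,U)\le\frac1K\KL(Q\,\|\,U^K)\le\frac{\ln(1/\alpha)}K .
\]
By Pinsker's inequality, the average of $|\mu_{B'}-\mu_B|$ over the children is at most $\mu_B\sqrt{2\ln(1/\alpha)/K}$.

Apply this bound to $B$ and to all its descendants. On each tier the values of the descendants average to $\mu_B$, and $\mu_t$ is constant on tier-$D$ blocks. The triangle inequality over at most $D$ tiers gives the claim.
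\end{proof}

\subsection*{The local learners}
Fix a word $\omega$ of length $j-1$, where $2\le j\le m$, and an information set $I$ of stage $h$. We study the $c$ extensions $\omega o$, $o=1,\dots,c$, and drop the index $j$ from $G,J,\Theta,M,d$. The reaches $r_t$ are the same for all extensions. For extension $o$, let $q^o_t$ be the counterfactual values at $I$, and let $p^o_t$ be the distribution (\ref{eq:hedge}) of the block that serves $t$. Put
\[
\Delta^o_t(a)=q^o_t(a)-\langle p^o_t,q^o_t\rangle,\qquad\text{so that}\qquad|\Delta^o_t(a)|\le r_t .
\]

\begin{lemma}\label{l:hedge}
Let $P$ be a tier-$k$ epoch of $\omega o$, where $k\le h$. For every $a\in A_I$, the sum of $\Delta^o_t(a)$ over the rounds of $P$ counted at tier $k$ is at most $2r(P)/W$.
\end{lemma}
\begin{proof}
This is the usual analysis of exponential weights~\cite{cbl}. The first block of $P$ has cap zero and hence no counted rounds. On the other blocks $\theta_B$ increases and $\eta_B$ decreases. The sum $v_B$ of the counted vectors $q^o_t$ in $B$ has entries in $[0,\theta_B|B|]$, and $\theta_B|B|\le\Theta W\,r(P)/M$.

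Let $\Phi_\eta(y)=\eta^{-1}\ln\big(|A_I|^{-1}\sum_ae^{\eta y(a)}\big)$. This function vanishes at $y=0$, is nondecreasing in $\eta$, and is at least $\max_ay(a)-H/\eta$. If $y$ is the sum of the vectors of the earlier blocks, Hoeffding's lemma gives
\[
\Phi_{\eta_B}(y+v_B)-\Phi_{\eta_B}(y)\le\langle p_B,v_B\rangle+\eta_B(\theta_B|B|)^2/8 .
\]
Summing over the blocks bounds the regret by
\[
\frac H{\min_B\eta_B}+\sum_B\frac{\eta_B(\theta_B|B|)^2}8\le2\Theta W\sqrt{H/M}\;r(P)\le\frac{2r(P)}W,
\]
where the last step uses $M=\Theta^2W^5$ and $H\le W$.
\end{proof}

Next we determine which rounds are counted. Consider the \emph{grid} of levels
\[
\ell_{k,o}=\lambda_k(\omega)+od,\qquad1\le k\le h,\quad0\le o\le c .
\]
There are at most $g$ grid levels, and they increase strictly in the lexicographic order of $(k,o)$. Extension $o$ has its tier-$k$ blocks at level $\ell_{k,o}$ and its tier-$k$ epochs at the preceding grid level $\ell_{k,o-1}$. Let $X$ be a block at a grid level. We say that a round $t\in X$ is
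\begin{itemize}
\item \emph{tame} in $X$ if $r_t\le\Theta\,\bar r(X)$;
\item \emph{early} in $X$ if $r(X\cap[1,t])\le2r(X)/W$;
\item \emph{low} in $X$ if $\bar r(X')\le\bar r(X)/W$ for some grid block $X'$ with $t\in X'\subseteq X$.
\end{itemize}
A round is \emph{exceptional} if there is a grid block in which it is tame and also early or low.

Let $\rho_\ell(t)$ be the average reach on the level-$\ell$ block containing $t$. Let $\ell^*(t)$ be the largest grid level at which $\rho_\ell(t)$ exceeds $J$ times its value at the preceding grid level. If there is no such level, put $\ell^*(t)=\ell_{1,0}$. None of these notions depends on the extension. By Lemma~\ref{l:reach}, $\rho_\ell(t)=r_t$ for $\ell\ge\ell_{h,0}$. Hence $\ell^*(t)\le\ell_{h,0}$, and
\begin{equation}
r_t\le J^{g-1}\rho_\ell(t)\qquad\text{for every grid level }\ell\ge\ell^*(t). \label{eq:tame}
\end{equation}

\begin{lemma}\label{l:cover}
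Let $1\le o\le c$. If $t$ is not exceptional and $\ell^*(t)\notin\{\ell_{1,o},\dots,\ell_{h,o}\}$, then extension $o$ counts $t$ at the tier that serves it.
\end{lemma}
\begin{proof}
Write $\ell^*=\ell^*(t)$, and let $B_k\subset P_k$ be the blocks and epochs of $\omega o$ that contain $t$. Call a tier $k\le h$ \emph{fine} if $\ell_{k,o}>\ell^*$. Tier $h$ is fine.

If $k$ is fine, then $P_k$ has level at least $\ell^*$. By (\ref{eq:tame}), $t$ is tame in $P_k$, so it is not early there. By the maximality of $\ell^*$, we have $r(B_k)\le(J/M)\,r(P_k)\le r(P_k)/W$. These two facts give
\begin{equation}
r\big((P_k)_{<B_k}\big)>r(P_k)/W . \label{eq:before}
\end{equation}
Therefore $r_t\le\Theta\,\bar r(P_k)\le\theta_{B_k}$. So $t$ is counted whenever a fine tier serves it.

It remains to show that $B_k$ is active for the smallest fine tier $k$, since the serving tier is then fine. For $k=1$ this holds by definition. Let $k\ge2$, and write $P=P_k$ and $C=B_{k-1}$. The level $\ell_{k-1,o}$ of $C$ is at most $\ell^*$, and by hypothesis it differs from $\ell^*$. So $\ell^*$ has a preceding grid level $\ell^-\ge\ell_{k-1,o}$, and $\rho_{\ell^*}(t)>J\rho_{\ell^-}(t)$.

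Suppose that $B_k$ is not active. Then (\ref{eq:active}) and (\ref{eq:before}) give
\begin{equation}
\bar r(P)<GW\,\bar r(C). \label{eq:contra}
\end{equation}
By (\ref{eq:tame}) and $GW\le J$, it follows that $r_t\le J^{g-1}\bar r(P)\le\Theta\,\bar r(C)$. Thus $t$ is tame in $C$. It is also tame in its block of level $\ell^*$. Since $t$ is not exceptional, it is low in neither block. Hence
\[
\bar r(P)>\frac{\rho_{\ell^*}(t)}W>\frac{J\rho_{\ell^-}(t)}W>\frac{J\,\bar r(C)}{W^2}=GW\,\bar r(C),
\]
which contradicts (\ref{eq:contra}).
\end{proof}

\subsection*{Competing with a signal}
Fix a player $i$. For each component $\omega$ define
\[
U_\omega=\frac1T\sum_tu_i(\pi^\omega_t,x_{-i,t}),\qquad
V_\omega=\max_\Psi\frac1T\sum_tu_i\big(\Ex\,\Psi(S_\omega(t)),x_{-i,t}\big),
\]
where $\Psi$ ranges over all maps from signals to plans. Both numbers lie in $[0,1]$.

\begin{lemma}\label{l:compete}
If $\omega$ has length $j-1$, where $2\le j\le m$, then $V_\omega-\frac1c\sum_{o=1}^cU_{\omega o}\le4/m$.
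\end{lemma}
\begin{proof}
Take a maximizing $\Psi$ and mix it, with weight $1/c$, with the plan of the uniform behavior strategy. This loses at most $1/c\le1/m$ in value. It makes all entries of $\Psi$ at least $\alpha=2^{-H}/c$, and $2\ln(1/\alpha)\le W$. Let $z_t=\Ex\,\Psi(S_\omega(t))$, and let $z^k_t$ be the average of $z$ over the tier-$k$ block of $\omega$ that contains $t$. All of these are plans.

Fix an information set $I$ of stage $h$ and an action $a\in A_I$. Put
\[
\mu_t=z_t(I,a),\quad\mu^k_t=z^k_t(I,a),\quad Z=\sum_t\mu_tr_t,\quad Z_k=\sum_t\mu^k_tr_t .
\]
A grid block $X$ of level $\ell_{k,o}$ occupies at least a fraction $M^{-c}$ of a tier-$k$ block of $\omega$. On $X$, $\mu^k_t$ has a constant value, which we call $\mu^k_X$. Lemma~\ref{l:flat} with $K_{j-1}=M^{2c+2}$ gives
\begin{equation}
\sum_{t\in X}|\mu_t-\mu^k_X|\le\frac{D\sqrt W}M\,|X|\,\mu^k_X\le\frac{|X|\,\mu^k_X}{\Theta W^2}. \label{eq:flat}
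\end{equation}
We bound $\sum_t\mu_t\Delta^o_t(a)$ by splitting the rounds into three groups.

\emph{Counted rounds.} Let $P$ be a tier-$k$ epoch of $\omega o$. By (\ref{eq:cap}), its rounds counted at tier $k$ satisfy $r_t\le\Theta W\,\bar r(P)$. By Lemma~\ref{l:hedge} and (\ref{eq:flat}), they contribute at most
\[
\mu^k_P\,\frac{2r(P)}W+\Theta W\,\bar r(P)\sum_{t\in P}|\mu_t-\mu^k_P|\le\frac3W\,\mu^k_P\,r(P).
\]
All counted rounds together contribute at most $\frac3W\sum_kZ_k$.

\emph{Uncounted exceptional rounds.} Let $X$ be a block of level $\ell_{k,o'}$, and let $Y\subseteq X$ be the set of rounds that are tame in $X$ and also early or low in $X$. The early rounds have total reach at most $2r(X)/W$. For each grid level, the blocks $X'\subseteq X$ with $\bar r(X')\le\bar r(X)/W$ have total reach at most $r(X)/W$. So $r(Y)\le(g+2)\,r(X)/W$. By tameness and (\ref{eq:flat}),
\[
\sum_{t\in Y}\mu_tr_t\le\mu^k_X\,r(Y)+\Theta\,\bar r(X)\sum_{t\in X}|\mu_t-\mu^k_X|\le\frac{g+3}W\,\mu^k_X\,r(X).
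\]
Summing over all grid blocks, these rounds contribute at most $\frac{(c+1)(g+3)}W\sum_kZ_k$.

\emph{Other uncounted rounds.} The sets $\{\ell_{1,o},\dots,\ell_{h,o}\}$ are disjoint for different $o$. By Lemma~\ref{l:cover}, a round that is not exceptional is uncounted for at most one extension. On average over $o$, these rounds contribute at most $Z/c$.

The uniform part of (\ref{eq:play}) costs at most another $Z/c$. Since $3+(c+1)(g+3)\le2Dc^2$, we obtain
\[
\frac1c\sum_{o=1}^c\sum_tz_t(I,a)\big(q^o_t(a)-\langle\pi^{\omega o}_t(I),q^o_t\rangle\big)\le\frac2c\,Z+\frac{2Dc^2}W\sum_{k=1}^DZ_k .
\]
Now sum over all pairs $(I,a)$. By (\ref{eq:mass}), the numbers $Z$ add up to $DT$, and so do the numbers $Z_k$ for each $k$. By (\ref{eq:cfr}),
\[
\frac1T\sum_tu_i(z_t,x_{-i,t})-\frac1c\sum_{o=1}^cU_{\omega o}\le\frac{2D}c+\frac{2D^3c^2}W\le\frac3m .
\]
Adding the $1/m$ lost at the start proves the lemma.
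\end{proof}

\subsection*{Completing the proof}
Let $\bar U_j$ and $\bar V_j$ be the averages of $U_\omega$ and $V_\omega$ over the words of length $j$. By Lemma~\ref{l:compete},
\begin{equation}
\sum_\omega w_\omega(V_\omega-U_\omega)=\frac1m\Big(\bar V_m-\bar U_1+\sum_{j=2}^m(\bar V_{j-1}-\bar U_j)\Big)\le\frac5m . \label{eq:tele}
\end{equation}
Take any map $\phi$ on the pure strategies of player $i$. Let $\Psi_\omega(S)$ be the expected plan of $\phi(s_i)$ when $s_i$ is drawn from $\pi^\omega[S]$. This depends on the round only through the signal. Given $t$, the players draw their strategies independently. Lemma~\ref{l:decode} therefore gives
\begin{align*}
\Ex_\nu\,u_i(\phi(s_i),s_{-i})&=\sum_\omega\frac{w_\omega}T\sum_tu_i\big(\Ex\,\Psi_\omega(S_\omega(t)),\tilde x_{-i,t}\big)\le\sum_\omega w_\omega V_\omega+\frac1m,\\
\Ex_\nu\,u_i(s)&=\frac1T\sum_tu_i(\tilde x_t)\ge\sum_\omega w_\omega U_\omega-\frac1m .
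\end{align*}
By (\ref{eq:tele}), the gain from $\phi$ is at most $7/m\le\varepsilon$.

It remains to bound $T$. From (\ref{eq:par}) we have $J_j\le K_j^{9D}$ and $M_j\le K_j^{41D^2c}\le K_j^{c^3}$, so $K_{j-1}\le K_j^{c^5}$. Hence $d_j\le c^{5m-2}\log_2W$ for every $j$, and
\[
\log_2T=Dc\sum_{j=1}^md_j\le c^{5m}\log_2W .
\]
Since $H\ge2$, we have $W\le2Hc^5\le H^{c^2}$. Therefore $T\le H^{c^{6m}}$, where $c=mD$. \qed

\end{document}
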